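\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{open}[theorem]{Open Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{How Many Non-Smooth Directions\\ Does Gradient Descent Need to Overfit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m$ examples, $m$ iterations and learning rate $1/\sqrt m$, full-batch Gradient Descent (GD) learns smooth convex losses at the optimal rate $1/\sqrt m$. Livni (2024) showed that on a non-smooth loss in dimension $O(m)$ its excess risk can be constant. We ask what happens when the non-smoothness is confined to a subspace of dimension $k$. For $k\ge\log m$ we prove that the worst-case excess risk is $\tilde\Theta(\min\{\sqrt k/m^{1/4},1\})$. The upper bound holds in every ambient dimension, and the lower bound holds in dimension $O(m)$. Thus $\sqrt m$ non-smooth directions suffice for constant error, and up to logarithms they are necessary. Even a single such direction can raise the error to $\tilde\Omega(m^{-1/3})$. For $k\ge \log m$ we also find the rate for every number of iterations $T\le m$, which gives a sample complexity of $\tilde\Theta(k/\eps^2+\sqrt k/\eps^{5/2})$.
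\end{abstract}

\section{Introduction}
In Stochastic Convex Optimization (SCO), two algorithms can reach the same training error and have very different test errors \cite{SSSS,Feldman}. This makes the model a useful place to ask which properties of an algorithm, and of a loss, are responsible for generalization when parameters outnumber examples.

For Gradient Descent (GD), the decisive property appears to be smoothness. On smooth losses GD is stable, and it attains the optimal rate in every dimension \cite{HRS}. Without smoothness, the stability guarantee is vacuous at the standard learning rate \cite{BFGT}, and GD can indeed overfit. Amir, Koren and Livni \cite{AKL} proved this in exponential dimension, and Schliserman, Sherman and Koren \cite{SSK} in quadratic dimension. Livni \cite{Livni} reached linear dimension, matching the upper bound for arbitrary empirical risk minimizers \cite{CLY}.

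Livni's construction uses its coordinates in two different ways. One coordinate holds an encoding of the entire sample. A further $\Theta(m)$ coordinates carry a non-smooth function, whose kinks steer GD to a bad minimizer determined by that encoding. If one coordinate can store the sample, how many are needed for the steering? More precisely:
\begin{center}
\emph{What is the excess risk of GD on losses that are smooth in all but $k$ directions?}
\end{center}
Splitting the space into smooth and non-smooth directions is classical in convex analysis \cite{LOS}. It is also an idealization of training losses whose large curvature lies in a few directions \cite{GRD}.

Existing results say little about this question. Placing Livni's construction in the $k$ non-smooth directions gives a lower bound of at most order $k/m$, which for $k\le\sqrt m$ is no worse than the smooth rate. The general upper bounds \cite{BFGT,CLY} are vacuous in high dimension, even for $k=1$. Other intermediate classes have been studied, such as losses with H\"older gradients \cite{LY} and generalized linear losses \cite{ALS}, but they do not contain ours. The recent lower bounds of Burla and Livni \cite{BL} concern longer training, and also use $\Theta(m)$ non-smooth directions.

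We show that with $m$ iterations, learning rate $1/\sqrt m$ and $k\ge\log m$,
\[
\textrm{Worst-case excess risk of GD}=\tilde\Theta\left(\min\left\{\frac{\sqrt k}{m^{1/4}},1\right\}\right).
\]
So GD learns in every dimension when $k\ll\sqrt m$. On the other hand, a non-smooth direction does far more harm than the rate $k/m$ suggests, because it can be reused at every iteration to write information into the smooth coordinates.

\section{Background}
Let $\W$ be the Euclidean unit ball of $\R^d$ and let $\mathcal Z$ be a finite set. A loss is a function $f:\R^d\times\mathcal Z\to\R$ that is convex and $L$-Lipschitz in its first argument. A first order oracle is any map $\mathcal O_z(w)\in\partial f(w,z)$. A function is $\beta$-smooth if it has a $\beta$-Lipschitz gradient. We write $\log$ for the base $2$ logarithm, and a tilde hides logarithmic factors.

\paragraph{Non-smooth directions}
We say that $f$ \emph{has $k$ non-smooth directions} if there is a subspace $U$ of dimension at most $k$ such that, for all $w$ and $z$, the function $x\mapsto f(w+x,z)$ is $\beta$-smooth on $U^\perp$. The cases $k=0$ and $k=d$ are smooth and non-smooth SCO. We regard $L$ and $\beta$ as constants.

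\subsection*{Learning}
The learner receives $S=(z_1,\dots,z_m)\sim D^m$, where $m\ge2$. The population and empirical risks are $F(w)=\E_{z\sim D}f(w,z)$ and $F_S(w)=\frac1m\sum_if(w,z_i)$. We fix a minimizer $w^\star$ of $F$ over $\W$. The excess risk of $w$ is $F(w)-F(w^\star)$.

\subsection*{Gradient Descent}
With $\Pi$ the projection onto $\W$, GD computes
\[
w_0=0,\qquad w_{t+1}=\Pi\Big[w_t-\frac\eta m\sum_{i=1}^m\mathcal O_{z_i}(w_t)\Big],\qquad \bar w=\frac1T\sum_{t=1}^Tw_t .
\]
Throughout the paper we use the standard tuning
\[
\eta=1/\sqrt T,\qquad 1\le T\le m .
\]
The optimization error is then $O(1/\sqrt T)$. For $k=0$ the expected excess risk is $O(1/\sqrt T)$ as well \cite{HRS}.

\section{Main Results}
\begin{theorem}\label{thm:upper}
Let $f$ have $k\ge1$ non-smooth directions. For every dimension, distribution and first order oracle,
\[
\E\big[F(\bar w)-F(w^\star)\big]\le C\left(\frac1{\sqrt T}+\frac{\sqrt k\,T^{3/4}\log m}{m}+\frac{k\sqrt T\log^2m}{m}\right),
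\]
where $C$ depends only on $L$ and $\beta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $k\ge1$ and $T\le m$. For each item below there are a distribution and a loss in dimension $O(m)$, with $k$ non-smooth directions, $L=4$ and $\beta=5$, for which the inequality holds with probability at least $3/4$, under any first order oracle.
\begin{enumerate}
\item If $k\ge\log T$,
\[
F(\bar w)-F(w^\star)\ge c\min\left\{\frac1{\sqrt T}+\frac{\sqrt k\,T^{3/4}}{m\sqrt{\log m}}+\frac{k\sqrt T}{m},\,1\right\}.
\]
\item For every $k\ge1$,
\[
F(\bar w)-F(w^\star)\ge c\left(\frac1{\sqrt T}+\frac1{\log^4m}\Big(\frac{T^{3/4}}m\Big)^{\frac{k+3}{k+2}}\right).
\]
\end{enumerate}
\end{theorem}

Let $\mathcal R(k,m,T)$ be the supremum of the expected excess risk over all dimensions, distributions, oracles and losses with $k$ non-smooth directions, $L=4$ and $\beta=5$. Setting $T=m$ gives the rate stated in the introduction.

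\begin{corollary}
For $k\ge\log m$ we have $\mathcal R(k,m,m)=\tilde\Theta(\min\{\sqrt k/m^{1/4},1\})$. Moreover $\mathcal R(k,m,m)=\Omega(1)$ if $k\ge\sqrt m$, and $\mathcal R(k,m,m)=o(1)$ if $k=o(\sqrt m/\log^2m)$. For a single direction, $\mathcal R(1,m,m)=\tilde\Omega(m^{-1/3})$.
\end{corollary}

Stopping earlier does not restore the smooth rate. Error $\eps$ requires $T=\Omega(1/\eps^2)$, and the remaining terms increase with $T$. Solving for $m$ gives the following.

\begin{corollary}
For small $\eps>0$, let $m_k(\eps)$ be the least $m$ such that $\mathcal R(k,m,T)\le\eps$ for some $T\le m$. If $k\ge3\log(1/\eps)$, then
\[
m_k(\eps)=\tilde\Theta\left(\frac k{\eps^2}+\frac{\sqrt k}{\eps^{5/2}}\right).
\]
Also, $m_1(\eps)=\tilde\Omega(\eps^{-9/4})$.
\end{corollary}
Here the case $k<\log T$, which the first item of Theorem~\ref{thm:lower} excludes, is immediate: it forces $m>2^k=\Omega(k/\eps^{5/2})$.

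\subsection{Discussion}
\paragraph{Very few directions}
For $k<\log m$ and $T=m$, our bounds differ by a factor $\tilde O(m^{1/(4k+8)})$. This is $m^{o(1)}$ whenever $k\to\infty$, but for constant $k$ we do not determine the exponent. For $k=1$ it lies between $1/4$ and $1/3$.
\begin{open}
Is $\mathcal R(k,m,m)=\tilde\Theta(m^{-(k+3)/(4k+8)})$ for each fixed $k\ge1$?
\end{open}

\paragraph{Longer training}
Both proofs use $T\le m$, which ensures that sampling noise moves the iterates only a bounded distance. Larger $T$ is the regime studied in \cite{BL}.
\begin{open}
How does $\mathcal R(k,m,T)$ depend on $k$ when $T\gg m$?
\end{open}

\section{Technical Overview}
We first explain the rate informally, ignoring logarithms. Information about the sample reaches the smooth coordinates in two ways.

\paragraph{Writing}
The non-smooth coordinates select, at each iteration, which smooth function acts on the other coordinates. The training error is $O(\eta)$, so by smoothness they can exert a force of only about $\sqrt\eta$. Divide the run into $n$ slots, and in each slot push a new block of $k$ coordinates along a chosen sign vector. This writes $nk$ bits into a vector of squared norm
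\[
\rho^2\approx n\,(\eta\cdot\sqrt\eta\cdot T/n)^2=\sqrt T/n .
\]
So $H\approx k\sqrt T/\rho^2$ bits can be written at scale $\rho$. On a smooth loss, a displacement of $\rho$ can cost $\rho^2$. Writing the whole sample takes $H\approx m$ bits, and this gives the term $k\sqrt T/m$.

\paragraph{Decoding}
It can be more harmful to write less. Through the gradients, each example already moves the iterate by $\eta T/m=\sqrt T/m$. Two samples that differ in $H$ examples can therefore be separated by $\sqrt{HT}/m$ with no help from the non-smooth coordinates. Only nearby samples remain to be separated, and a syndrome of $H$ bits does that. Once all samples are $\rho$ apart, smooth dynamics can carry each of them to its own bad minimizer. The two constraints $\rho^2\le k\sqrt T/H$ and $\rho^2\le HT/m^2$ meet at $\rho^2=\sqrt k\,T^{3/4}/m$.

\subsection{Sparsifying a trajectory}
The upper bound shows that nothing better is possible. To limit writing, we prove that a trajectory can be approximated using only a few of its gradient steps. This is a version of Maurey's empirical method \cite{Pisier} for compositions of gradient steps.

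\begin{lemma}\label{lem:sparse}
Let $\psi_1,\dots,\psi_n$ be convex and $\beta$-smooth. Suppose $x_0=0$,
\[
x_t=x_{t-1}-\eta\nabla\psi_t(x_{t-1})+d_t+e_t,\qquad\textrm{and}\qquad\eta\sum_{t=1}^n\|\nabla\psi_t(x_{t-1})\|^2\le A .
\]
Let $\eta\beta\le p\le1$, let $\xi_t$ be independent Bernoulli$(p)$ variables, and set $x'_0=0$ and
\begin{equation}\label{eq:sparse}
x'_t=x'_{t-1}-\frac{\eta\xi_t}p\nabla\psi_t(x'_{t-1})+d_t .
\end{equation}
Then $(\E\|x'_t-x_t\|^2)^{1/2}\le\sqrt{2\eta A/p}+\sum_s\|e_s\|$ for every $t$.
\end{lemma}

The proof is in Appendix~\ref{app:sparse}. Each surviving step is described by $\tilde O(k)$ bits, so the lemma gives a small cover of the possible outputs. This cover depends on the sample. We make it independent of a random part of the sample, and absorb the resulting change in the errors $e_t$. Combining stability and capacity in this way is in the spirit of hypothesis set stability \cite{FGKLMS}. To obtain fast rates on the held-out part, we use the Bregman decomposition of \cite{CLY} and the self-bounding property of smooth losses, as in \cite{SST}.

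\subsection{Writing and decoding a syndrome}
The lower bound follows the plan of Livni \cite{Livni}: prescribe a trajectory for each sample, let the trajectory encode that sample, and interpolate a convex function through all the trajectories. The bad minimizers come from Feldman's construction \cite{Feldman}. Accumulating a message from linear losses and translating it into a bad minimizer is an idea of Burla and Livni \cite{BL}. Our syndrome is a graph coloring, as in coding with side information \cite{Wit}. What we add is a $k$-dimensional controller that writes the syndrome, together with dynamics that are smooth in every other direction.

The writing slots are grouped into $J$ windows of $M$ slots each. If $k\ge\log T$, the controller can address every slot directly, and $J=1$. For smaller $k$ it reuses its addresses, and a smooth clock tells the windows apart.

\begin{lemma}\label{lem:lower}
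There are universal $c_0,T_0>0$ with the following property. Let $T_0\le T\le m$, $k\ge1$ and $\ell=\lceil2\log T\rceil$. Let $J,M$ be positive integers with $n=JM\in[\sqrt T,T/20]$, and let $0<\phi\le\sqrt\eta\,M^{-1/k}/30$. If $J>1$, assume also that
\begin{equation}\label{eq:clockcond}
\sqrt T\le J\le\frac T{20\ell}\qquad\textrm{and}\qquad\phi\le\frac{\sqrt{\eta T}}{2240J\ell^2}.
\end{equation}
Then there are a distribution and a loss in dimension $O(m+nk)$, with $k$ non-smooth directions, $L=4$ and $\beta=5$, such that with probability at least $3/4$, under any first order oracle,
\[
F(\bar w)-F(w^\star)\ge c_0\rho^2,\qquad\textrm{where}\quad
\rho^2=\begin{cases}\phi^2T/n&\textrm{if }nk\ge24m,\\[2pt]
\min\Big\{\dfrac{\phi^2T}n,\dfrac{nkT}{m^2\log m}\Big\}&\textrm{otherwise.}\end{cases}
\]
\end{lemma}

The interpolation must preserve smoothness along $U^\perp$. For this we adapt the smooth interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. As in \cite{Livni}, strict inequalities make the subgradients unique. The proof is in Appendix~\ref{app:interp}.

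\begin{lemma}\label{lem:interp}
Let $P$ be an orthogonal projection. Let $(w_i,g_i,N_i)\in\R^d\times\R^d\times\R$ be finitely many triples such that, for all $i,j$,
\begin{equation}\label{eq:slack}
N_i-N_j-\ip{g_j}{w_i-w_j}-\frac1{2\beta}\|P(g_i-g_j)\|^2\ge0,
\end{equation}
with strict inequality whenever $g_i\ne g_j$. Then there is a convex $N:\R^d\to\R$ that is $\beta$-smooth along the range of $P$, has all its subgradients in $\mathrm{conv}\{g_j\}$, and satisfies $\partial N(w_i)=\{g_i\}$ for all $i$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}
In this section $\lesssim$ hides factors that depend only on $L$ and $\beta$. We may assume $1\le L\le\beta$. We may also assume $\eta\beta\le1$, since the excess risk never exceeds $2L$. Enlarge $U$ to contain $w^\star$, so that $\dim U\le2k$. Write $w=(x,y)$ with $x\in U^\perp$ and $y\in U$, and let $P$ project onto $U^\perp$. We will use that a nonnegative $\beta$-smooth function $\psi$ satisfies
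\begin{equation}\label{eq:self}
\|\nabla\psi\|^2\le2\beta\psi .
\end{equation}

\paragraph{An energy bound}
By first order optimality and the sum rule, there are $\zeta_z\in\partial f(w^\star,z)$ whose mean $\zeta_D$ satisfies $\ip{\zeta_D}{w-w^\star}\ge0$ on $\W$. Define
\[
h_z(w)=f(w,z)-f(w^\star,z)-\ip{\zeta_z}{w-w^\star}.
\]
This function is nonnegative, convex, $2L$-Lipschitz and $\beta$-smooth in $x$. A subscript $D$, $S$, etc.\ denotes the corresponding average over $z$. In particular,
\begin{equation}\label{eq:decomp}
F(w)-F(w^\star)=h_D(w)+\ip{\zeta_D}{w-w^\star}.
\end{equation}

Let $\tilde w_{t+1}=(1+\mu_t)w_{t+1}$ be the iterate before projection, where $0\le\mu_t\le\eta L\le1$. If $\mu_t>0$ then $\|w_{t+1}\|=1$, and so $2\ip{w_{t+1}}{w_{t+1}-w^\star}\ge\|w_{t+1}-w^\star\|^2\ge\|x_{t+1}\|^2$. Therefore
\[
\|w_{t+1}-w^\star\|^2+\mu_t\|x_{t+1}\|^2\le\|\tilde w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-2\eta\big(F_S(w_t)-F_S(w^\star)\big)+\eta^2L^2 .
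\]
Run GD for one extra step and sum over $t$. This gives
\begin{equation}\label{eq:energy}
\sum_{t=0}^T\Big(2\eta h_S(w_t)+2\eta\ip{\zeta_D}{w_t-w^\star}+\mu_t\|x_{t+1}\|^2\Big)\le A_S:=1+2L^2+8\sqrt T\|\zeta_S-\zeta_D\| .
\end{equation}
Every term on the left is nonnegative, and $\E A_S\lesssim1$ because $T\le m$. By convexity,
\begin{equation}\label{eq:train}
\E\big[h_S(\bar w)+\ip{\zeta_D}{\bar w-w^\star}\big]\lesssim\eta .
\end{equation}
By \eqref{eq:decomp}, it remains to bound $\E h_D(\bar w)$.

\paragraph{Holding out part of the sample}
Let $I\subset[m]$ be a uniformly random set of $m_0\le m/2$ indices, independent of $S$. It is used only in the analysis. Let $Y$ be an $m^{-2}$-net of the unit ball of $U$ with $\log|Y|\lesssim k\log m$. Define a family of functions on $U^\perp$ by
\[
\Psi=\{h_{S\setminus I}(\cdot,y):y\in Y\}\cup\big\{\tfrac\kappa2\|\cdot\|^2:\kappa\in\tfrac1m\mathbb Z\cap[0,L]\big\}.
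\]
We write each iteration of GD as two steps of the form in Lemma~\ref{lem:sparse}, with functions from $\Psi$.

The first step takes $x_t$ to $\tilde x_{t+1}=x_t-\eta\nabla_xF_S(w_t)$. Use the function $h_{S\setminus I}(\cdot,\hat y_t)$, where $\hat y_t\in Y$ is nearest to $y_t$, and the drift $-\eta P\zeta_{S\setminus I}$. The function $f((\cdot,y_t),z)-f((\cdot,\hat y_t),z)+L/m^2$ is $2\beta$-smooth with values in $[0,2L/m^2]$. By \eqref{eq:self} its gradient has norm $\lesssim1/m$. So the error in this step is at most
\[
\eta\|\nabla_xF_S(w_t)-\nabla_xF_{S\setminus I}(w_t)\|+O(\eta/m).
\]

The second step takes $\tilde x_{t+1}$ to $x_{t+1}=(1-\eta\kappa_t)\tilde x_{t+1}$, where $\eta\kappa_t=\mu_t/(1+\mu_t)$. Use the quadratic obtained by rounding $\kappa_t$ down, and no drift. The error is at most $2\eta/m$.

Let $\mathcal E$ be the sum of the norms of all $2T$ errors. We have $F_{S\setminus I}-F_S=\frac{m_0}{m-m_0}(F_S-F_I)$. Given $S$ the trajectory is fixed, so $\E_I\|\nabla_xF_S(w_t)-\nabla_xF_I(w_t)\|^2\le L^2/m_0$. Minkowski's inequality now gives
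\begin{equation}\label{eq:err}
\E\,\mathcal E^2\lesssim Tm_0/m^2 .
\end{equation}
The values of the functions used in the two steps are controlled by
\[
h_{S\setminus I}(x_t,\hat y_t)\le2h_S(w_t)+2L/m^2\qquad\textrm{and}\qquad\tfrac12\eta\kappa_t\|\tilde x_{t+1}\|^2\le\mu_t\|x_{t+1}\|^2 .
\]
By \eqref{eq:self} and \eqref{eq:energy}, the hypothesis of Lemma~\ref{lem:sparse} holds with $A=A_*$, for some power of two $A_*$ with $\beta\le A_*\lesssim A_S$.

\paragraph{A cover at each scale}
Call a pair $(A,\rho)$ of integer powers of two \emph{admissible} if $A\ge\beta$ and $\eta A\le\rho^2\le1$. There are $O(\log^2m)$ such pairs. For each of them put $p=\eta A/\rho^2\in[\eta\beta,1]$. Consider all runs of \eqref{eq:sparse} of length $2T$, with the drifts above and functions from $\Psi$, in which at most $8pT$ of the $\xi_t$ equal $1$. Let $\mathcal C(A,\rho)$ consist of the points $(\frac1T\sum_{t=1}^Tx'_{2t},y)$, over all such runs and all $y\in Y$. This set does not depend on the examples indexed by $I$, and
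\[
\log|\mathcal C(A,\rho)|\le\log|Y|+8pT\log(2T|\Psi|+1)\lesssim\frac{Ak\sqrt T\log m}{\rho^2}.
\]

Let $\rho_0=\max\{\sqrt{\eta A_*},\mathcal E\}$, and let $\rho\in[\rho_0,1]$ be a power of two. In Lemma~\ref{lem:sparse}, the averaged sparse trajectory is at expected distance at most $(\sqrt2+1)\rho$ from $P\bar w$. By Markov's inequality, this distance exceeds $5\rho$ with probability less than $1/2$, and more than $8pT$ steps survive with probability at most $1/4$. Hence some $w'\in\mathcal C(A_*,\rho)$ is within $5\rho$ of $\bar w$ in $x$, and within $m^{-2}$ in $y$.

By \eqref{eq:self}, $\sqrt{h_z}$ is $\sqrt{\beta/2}$-Lipschitz in $x$. Moving $y$ by $m^{-2}$ changes it by at most $\sqrt{2L}/m\le\sqrt{2L}\rho$. So, for a large enough constant $K=K(L,\beta)$, the functions $r_z=\sqrt{h_z/K}$ satisfy $r_z\le1$ on $\W$ and
\begin{equation}\label{eq:close}
|r_z(\bar w)-r_z(w')|\le\rho/4\qquad\textrm{for all }z .
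\end{equation}

\paragraph{Summing over scales}
An event of probability $q$ has frequency at most $q/2$ in $m_0$ independent trials with probability at most $e^{-qm_0/8}$. Condition on $I$ and on the examples outside $I$, and take a union bound. With probability at least $1-1/m$, every admissible $(A,\rho)$ and every $w'\in\mathcal C(A,\rho)$ satisfy
\[
\Pr_D[r_z(w')>3\rho/4]\le2\Pr_I[r_z(w')>3\rho/4]+O\Big(\frac{Ak\sqrt T\log m}{\rho^2m_0}\Big),
\]
where $\Pr_I$ is the frequency among the held-out examples. On this event, \eqref{eq:close} gives, for each power of two $\rho\in[\rho_0,1]$,
\[
\rho^2\Pr_D[r_z(\bar w)>\rho]\le2\rho^2\Pr_I[r_z(\bar w)>\rho/2]+O\Big(\frac{A_*k\sqrt T\log m}{m_0}\Big).
\]
There are $O(\log m)$ such scales. For $r\in[0,1]$, summing over them gives $r^2\le4\rho_0^2+4\sum_\rho\rho^2\one[r>\rho]$ and $\sum_\rho\rho^2\one[r>\rho/2]\le6r^2$. Therefore
\[
h_D(\bar w)\lesssim h_I(\bar w)+\eta A_S+\mathcal E^2+\frac{A_Sk\sqrt T\log^2m}{m_0}.
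\]
The complementary event contributes at most $4L/m$ in expectation. Also $\E h_I(\bar w)=\E h_S(\bar w)$, since $I$ is independent of $S$. By \eqref{eq:decomp}, \eqref{eq:train} and \eqref{eq:err},
\[
\E\big[F(\bar w)-F(w^\star)\big]\lesssim\frac1{\sqrt T}+\frac{Tm_0}{m^2}+\frac{k\sqrt T\log^2m}{m_0}.
\]
Choosing $m_0=\min\{\lfloor m/2\rfloor,\lceil m\sqrt k\,T^{-1/4}\log m\rceil\}$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}
We deduce the theorem from Lemma~\ref{lem:lower}, and then prove the lemma. On the one-dimensional loss $-\eta w/2$, all iterates are at most $1/2$, so the excess risk is at least $\eta/4$. It therefore suffices to attain excess risk $\Omega(\eps)$, for each $\eps\le1$ defined below, under the assumption $\eps\ge C/\sqrt T$. Here $C$ is a large universal constant, so in particular $T\ge T_0$.

\paragraph{First item}
Let
\[
\eps=\min\Big\{1,\max\Big\{\frac{\sqrt k\,T^{3/4}}{m\sqrt{\log m}},\frac{k\sqrt T}m\Big\}\Big\}.
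\]
We may assume $k\le\lceil\max\{\log T,m/\sqrt T\}\rceil$, since at that value $\eps$ already equals $1$. Take $J=1$, $n=M=\lceil24\sqrt T/\eps\rceil\le T/20$ and $\phi=\sqrt\eta/60$. This is allowed because $M^{-1/k}\ge1/2$. Then $\phi^2T/n=\Omega(\eps)$. If $\eps\le k\sqrt T/m$, we have $nk\ge24m$. Otherwise $\eps^2\le kT^{3/2}/(m^2\log m)$, and so $nkT/(m^2\log m)\ge\eps$. In both cases $\rho^2=\Omega(\eps)$. The dimension is $O(m)$, because $nk\le25\max\{k\sqrt T,m\}=O(m)$.

\paragraph{Second item}
By the first item we may assume $k<\log T$. Put
\[
\theta=\Big(\frac{T^{3/4}}m\Big)^{\frac1{k+2}},\quad\eps=\frac{\theta^{k+3}}{\log^4m},\quad J=\lceil\sqrt T/\theta\rceil,\quad M=\lceil\theta^{-k}\rceil,\quad\phi=\frac{\theta\sqrt\eta}{4480\ell^2}.
\]
Then $M^{-1/k}\ge\theta/2$ and
\[
\sqrt T\theta^{-(k+1)}\le n\le4\sqrt T\theta^{-(k+1)}\le\frac{4T}{C\log^4m}.
\]
So the conditions of Lemma~\ref{lem:lower} hold, and $nk=O(m)$. Finally, $\phi^2T/n=\Omega(\theta^{k+3}/\ell^4)$ and $nkT/m^2\ge\theta^{2k+4}\theta^{-(k+1)}=\theta^{k+3}$. Hence $\rho^2=\Omega(\eps)$.\qed

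\subsection{Proof of Lemma~\ref{lem:lower}}
Let $D$ be uniform on $[2m]$, and let $\nu_S\in\mathbb Z^{2m}$ count how often each point occurs in $S$. Call $S$ \emph{typical} if $\|\nu_S\|^2\le6m$. Since $\E\|\nu_S\|^2\le3m/2$, this has probability at least $3/4$. Note that $\rho\le1$. Let $\gamma=c_1\rho$, where $c_1\le1$ is a small universal constant chosen below.

The parameter has five blocks, $w=(y,a,b,u,v)$: the controller, the register, the clock, the message and the output. The subspace $U$ is the controller block $y\in\R^k$. If $J=1$, the clock and everything that refers to it are omitted. The loss will be
\begin{equation}\label{eq:loss}
f(w,z)=N(w)-\tfrac1{10}\ip{(e_z,\eta)}{u}+G(v,z),
\end{equation}
where $u\in\R^{2m+1}$ and $e_z$ is a standard basis vector of $\R^{2m}$. The function $N$ will come from Lemma~\ref{lem:interp}.

\paragraph{The function $G$}
Choose unit vectors $q_V\in\R^{O(m)}$, one for each $V\subseteq[2m]$, with pairwise inner products at most $1/12$. Normalized random sign vectors work, by Hoeffding's inequality. Write $q_S$ for the vector of the set of points occurring in $S$. Define
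\[
K_z=\mathrm{conv}\big(\{0\}\cup\{\gamma q_V/4:z\in V\}\big),\qquad G(v,z)=\min_{v'}\big\{\tfrac12\mathrm{dist}(v',K_z)+\tfrac12\|v-v'\|^2\big\}.
\]
This Moreau envelope is convex, $\frac12$-Lipschitz and $1$-smooth. It equals $\frac12\mathrm{dist}(v,K_z)^2$ whenever the distance is at most $1/2$.

\paragraph{The syndrome}
By greedy packing and Hoeffding's inequality, there is a code of at least $e^{nk/8}$ words in $\{\pm1\}^{nk}$ with pairwise Hamming distances at least $nk/4$. We assign a codeword, called the syndrome, to each count vector. There are at most $2^{3m}$ count vectors, so if $nk\ge24m$ we make the assignment injective. Otherwise let $H=\lfloor nk/(8\ln(4m+1))\rfloor$. An $\ell_1$-ball of radius $H$ in $\mathbb Z^{2m}$ has at most $(4m+1)^H\le e^{nk/8}$ points. Greedy coloring therefore gives different syndromes to distinct count vectors within $\ell_1$-distance $H$. Integer vectors satisfy $\|\cdot\|_2^2\ge\|\cdot\|_1$, so
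\begin{equation}\label{eq:syndrome}
\|\nu_S-\nu_{S'}\|^2\ge\frac{nk}{8\ln(4m+1)}\qquad\textrm{if $\nu_S\ne\nu_{S'}$ have the same syndrome.}
\end{equation}

\paragraph{Symbols}
Let $\vartheta=M^{-1/k}/8$. In the intersection of the unit ball of $\R^k$ with the nonnegative orthant, take a maximal $\vartheta$-separated set containing $0$. By comparing volumes, it has at least $(2\vartheta)^{-k}\ge2^kM+1$ points. Assign a distinct nonzero point of this set, a \emph{write symbol}, to each pair in $[M]\times\{\pm1\}^k$. Assign the \emph{clock symbols} $(2+i/(2\ell))e_1$, $i\in[2\ell]$, to the pairs in $[\ell]\times\{\pm1\}$.

\paragraph{The schedule}
The register $a\in\R^{nk}$ consists of $n$ pieces of dimension $k$, indexed by $(j,i)\in[J]\times[M]$. Split the syndrome of $S$ into pieces $s_{j,i}\in\{\pm1\}^k$ in the same way. The clock is $b\in\R^\ell$. Put
\[
R=\lfloor T/(20n)\rfloor,\qquad R_0=\lfloor T/(20J\ell)\rfloor,\qquad\phi_0=\sqrt\eta/(7\ell).
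\]
We also use signs $\alpha_{j,i}$, for $(j,i)\in[J]\times[\ell]$. They do not depend on $S$ and are fixed below.

Each time $t$ receives a symbol $\sigma_t$, a register force $p_t$ and a clock force $\pi_t$. All three are zero unless specified. The even times $2,4,6,\dots$ are allotted consecutively to the windows $j=1,\dots,J$. Window $j$ proceeds as follows.
\begin{itemize}
\item For each $i\in[\ell]$, it spends $R_0$ even times with the clock symbol of $(i,\alpha_{j,i})$ and with $\pi_t=\phi_0\alpha_{j,i}e_i$.
\item Then, for each $i\in[M]$, it spends $R$ even times with the write symbol of $(i,s_{j,i})$ and with $p_t=\phi s_{j,i}/\sqrt k$, placed in piece $(j,i)$. We call these \emph{write times}.
\end{itemize}
The schedule ends by time $2(J\ell R_0+nR)\le T/5$.

\paragraph{The trajectories}
For each typical $S$ we prescribe positions $w_0=0,w_1,\dots,w_T$. For each $t<T$ we also prescribe a gradient and a value for $N$ at $w_t$. The value is the sum of the last column in the following table.
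\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l}
\textrm{position}&\textrm{gradient}&\textrm{value}\\\hline
y_t=\eta\sigma_t&\sigma_t-\sigma_{t+1}&\frac\eta2\|\sigma_t\|^2\\
a_{t+1}=(1-\eta^2)a_t+\eta p_t&\eta a_t-p_t&\frac\eta2\|a_t\|^2-\ip{p_t}{a_t}\\
b_{t+1}=(1-\eta)b_t+\eta\pi_t&b_t-\pi_t&\frac12\|b_t\|^2-\ip{\pi_t}{b_t}\\
u_t=\frac{\tau_t}{10}\big(\sqrt T\nu_S/m,\,1\big)&\eta u_t&\frac\eta2\|u_t\|^2\\
v_t=\gamma\omega_tq_S&-\gamma\delta_tq_S/\eta&-\frac{\gamma^2}\eta\sum_{r<t}\delta_r^2
\end{array}
\]
Here $\tau_t=1-(1-1/T)^t$, $\omega_t=\max\{t/T-1/2,0\}^2$ and $\delta_t=\omega_{t+1}-\omega_t$. All entries depend on $S$ only through $\nu_S$.

Each piece of $a_t$ has norm at most $\eta\phi R\le\phi$, and $\|a_t\|^2\le n(\eta\phi R)^2\le1/400$. Further, $\|y_t\|\le3\eta$, $\|b_t\|\le\phi_0$, $\|u_t\|\le\sqrt7/10$ and $\|v_t\|\le1/4$. For large $T_0$, all positions therefore lie in $\W$, and all gradients have norm at most $3.1$.

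\paragraph{The clock separates the windows}
We choose the signs $\alpha_{j,i}$ so that
\begin{equation}\label{eq:clock}
\|b_t-b_{t'}\|\ge4\phi\qquad\textrm{for all write times $t,t'$ in different windows.}
\end{equation}
Draw them independently and uniformly. Let $t'<t$ be such a pair, with $t$ in window $j$, and condition on the signs of all other windows. Then $b_{t'}$ is fixed, and coordinate $i$ of $b_t$ equals a fixed number plus $\alpha_{j,i}\Lambda_i$, for a deterministic $\Lambda_i$. A window lasts at most $T/(5J)\le1/(5\eta)$ steps, so the decay within it is by a factor of at least $1/2$. By \eqref{eq:clockcond},
\[
\Lambda_i\ge\frac{\eta\phi_0R_0}2\ge\frac{\sqrt{\eta T}}{560J\ell^2}\ge4\phi .
\]
At most one value of $\alpha_{j,i}$ makes coordinate $i$ of $b_t-b_{t'}$ smaller than $4\phi$ in absolute value. So the pair violates \eqref{eq:clock} with probability at most $2^{-\ell}\le T^{-2}$. There are fewer than $T^2$ pairs, so suitable signs exist.

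\paragraph{The message and register separate the samples}
Fix two indices $(S,t)$ and $(S',t')$. From now on, unprimed quantities belong to the first and primed quantities to the second. Define
\[
\chi=\begin{cases}|t-t'|/T&\textrm{if }\nu_S=\nu_{S'}\textrm{ or }\max\{t,t'\}\le T/2-1,\\1&\textrm{otherwise.}\end{cases}
\]
We claim that, for a universal $c_2>0$,
\begin{equation}\label{eq:sep}
\|u-u'\|^2+\|a-a'\|^2\ge c_2\rho^2\chi^2 .
\end{equation}
Since $(1-1/T)^T\ge1/4$, the last coordinate of the message gives
\begin{equation}\label{eq:time}
\|u-u'\|\ge|\tau_t-\tau_{t'}|/10\ge|t-t'|/(40T).
\end{equation}
This proves \eqref{eq:sep} in the first case of the definition of $\chi$. It also proves it in the second case if $\min\{t,t'\}<T/4$, because then $|t-t'|\ge T/8$. It remains to consider $\nu_S\ne\nu_{S'}$ and $t,t'\ge T/4$.

Suppose the syndromes differ. Writing has finished, so each register coordinate has the sign of its syndrome bit and magnitude at least $\eta\phi R/(4\sqrt k)$. At least $nk/4$ signs differ. Thus $\|a-a'\|^2\ge n(\eta\phi R)^2/16=\Omega(\phi^2T/n)$.

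Suppose the syndromes agree, which is possible only if $nk<24m$. We have $\tau_t\ge1/16$ and $\sqrt T\|\nu_{S'}\|/m\le3$. Hence
\[
\frac{\sqrt T}{16m}\|\nu_S-\nu_{S'}\|\le\frac{\sqrt T}m\|\tau_t\nu_S-\tau_{t'}\nu_{S'}\|+3|\tau_t-\tau_{t'}|\le40\|u-u'\| .
\]
Now \eqref{eq:syndrome} gives \eqref{eq:sep}.

\paragraph{The interpolation inequalities}
We verify \eqref{eq:slack} with $\beta=4$ and with $P$ the projection that removes $y$. Its left side is a sum $\Gamma_y+\Gamma_a+\Gamma_b+\Gamma_u+\Gamma_v$ over the five blocks.

\emph{Controller.} Let $\sigma'_+$ be the symbol following $\sigma'$. Symbols have nonnegative coordinates, and one of $\sigma',\sigma'_+$ is zero. Therefore
\[
\Gamma_y=\tfrac\eta2\|\sigma-\sigma'\|^2+\eta\ip{\sigma'_+}{\sigma-\sigma'}\ge\tfrac\eta2\|\sigma-\sigma'\|^2 .
\]

\emph{Register, clock and message.} Each register force has norm at most $\phi$ and lies in a single piece, so $|\ip{p-p'}a|\le2\phi^2$. Hence
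\begin{align*}
\Gamma_a&=\tfrac\eta2\|a-a'\|^2-\ip{p-p'}a-\tfrac18\|\eta(a-a')-(p-p')\|^2\\
&\ge\tfrac\eta4\|a-a'\|^2-3\phi^2\one[p\ne p'].
\end{align*}
The same computation gives $\Gamma_b\ge\frac14\|b-b'\|^2-3\phi_0^2\one[\pi\ne\pi']$ and $\Gamma_u\ge\frac\eta4\|u-u'\|^2$.

\emph{Output.} We show that $\Gamma_v\ge-3\eta\gamma^2\chi^2$. Note that $0\le\delta_r\le1/T$ and $|\delta_r-\delta_{r'}|\le2|r-r'|/T^2$. If $t,t'\le T/2-1$, all entries of this block vanish. If $\nu_S=\nu_{S'}$, the first three terms of \eqref{eq:slack} sum to
\[
\pm\frac{\gamma^2}\eta\sum_{\min\{t,t'\}\le r<\max\{t,t'\}}\delta_r(\delta_r-\delta_{t'}).
\]
This is at most $2\eta\gamma^2\chi^2$ in absolute value, and the gradients differ by at most $2\eta\gamma\chi$. In the remaining case $\chi=1$. There it suffices that the values lie in $[-\eta\gamma^2,0]$, the gradients have norm at most $\eta\gamma$, and $\|v-v'\|\le\gamma/2$.

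\emph{The sum.} There are three negative terms to cancel.
\begin{itemize}
\item If $\pi\ne\pi'$, the symbols differ and one of them is a clock symbol. Then $\|\sigma-\sigma'\|\ge1/(2\ell)$, so $\frac\eta4\|\sigma-\sigma'\|^2\ge3\phi_0^2$.
\item If $p\ne p'$, one of the symbols is a write symbol. If $\sigma\ne\sigma'$, then $\frac\eta4\|\sigma-\sigma'\|^2\ge\eta\vartheta^2/4\ge3\phi^2$. If $\sigma=\sigma'$, then $t,t'$ are write times in different windows, because within a window the symbol determines the force. In that case \eqref{eq:clock} gives $\frac14\|b-b'\|^2\ge3\phi^2$.
\item Choose $c_1^2\le c_2/24$. Then \eqref{eq:sep} gives $\frac\eta8(\|u-u'\|^2+\|a-a'\|^2)\ge3\eta\gamma^2\chi^2$.
\end{itemize}
So the left side of \eqref{eq:slack} is at least $\frac\eta8\|u-u'\|^2$. If $u=u'$, then $t=t'$ by \eqref{eq:time}, and either $t=0$ or $\nu_S=\nu_{S'}$. In both cases the two gradients coincide, since at $t=0$ they are zero. Lemma~\ref{lem:interp} therefore applies and provides $N$. The loss \eqref{eq:loss} is convex, $4$-Lipschitz, and $5$-smooth along $U^\perp$.

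\paragraph{The run of GD}
Let $S$ be typical. For each $z$ in $S$ we have $v_t\in K_z$, so $\nabla G(v_t,z)=0$. The only subgradient of $N$ at $w_t$ is the one in the table. A step of GD thus updates the message to $(1-1/T)u_t+\frac\eta{10}(\nu_S/m,\eta)=u_{t+1}$. In each other block, subtracting $\eta$ times the listed gradient gives the next listed position. All positions lie in $\W$, so by induction GD follows the prescribed trajectory under any oracle.

The output block of $\bar w$ is $\bar v=\gamma\bar\omega q_S$, where
\[
\frac14\ge\bar\omega=\frac1T\sum_{t=1}^T\omega_t\ge\int_{1/2}^1(s-\tfrac12)^2\,ds=\frac1{24}.
\]
If $z$ does not occur in $S$, every $v\in K_z$ has $\ip v{q_S}\le\gamma/48$. So $\gamma/48\le\mathrm{dist}(\bar v,K_z)\le1/4$. At least half of the points $z\in[2m]$ do not occur in $S$, and hence $\E_zG(\bar v,z)\ge\gamma^2/9216$.

Let $w^\circ\in\W$ be $\bar w$ with its output block set to zero, and note that $G(0,z)=0$. The output block of every subgradient of $N$ has norm at most $\eta\gamma$, so $N(\bar w)-N(w^\circ)\ge-\eta\gamma^2/4$. For large $T_0$ we conclude that
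\[
F(\bar w)-F(w^\star)\ge F(\bar w)-F(w^\circ)\ge\gamma^2\Big(\frac1{9216}-\frac\eta4\Big)\ge\frac{c_1^2\rho^2}{10^4}.
\]
This proves the lemma.\qed

\appendix
\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}
Condition on $\xi_1,\dots,\xi_{t-1}$. Write $\Delta=x'_{t-1}-x_{t-1}$, $g=\nabla\psi_t(x_{t-1})$ and $g'=\nabla\psi_t(x'_{t-1})$. Convexity and smoothness give $\ip\Delta{g'-g}\ge\|g'-g\|^2/\beta$. Using also $\|g'\|^2\le2\|g'-g\|^2+2\|g\|^2$, we get
\begin{align*}
\E\|x'_t-x_t+e_t\|^2&=\|\Delta-\eta(g'-g)\|^2+\eta^2(1/p-1)\|g'\|^2\\
&\le\|\Delta\|^2-2\eta\Big(\frac1\beta-\frac\eta p\Big)\|g'-g\|^2+\frac{2\eta^2}p\|g\|^2 .
\end{align*}
The middle term is nonpositive because $p\ge\eta\beta$. Put $r_t=(\E\|x'_t-x_t\|^2)^{1/2}$ and $V_t=2\eta^2\|\nabla\psi_t(x_{t-1})\|^2/p$. Then $r_t\le\sqrt{r_{t-1}^2+V_t}+\|e_t\|$. By induction, $r_t\le(\sum_{s\le t}V_s)^{1/2}+\sum_{s\le t}\|e_s\|$. Finally, $\sum_sV_s\le2\eta A/p$.\qed

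\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
For a probability vector $\lambda$ write $g_\lambda=\sum_j\lambda_jg_j$, and define
\[
N(w)=\max_\lambda\Big\{\sum_j\lambda_j\big(N_j+\ip{g_j}{w-w_j}\big)+\frac1{2\beta}\Big(\sum_j\lambda_j\|Pg_j\|^2-\|Pg_\lambda\|^2\Big)\Big\}.
\]
The objective is affine in $w$ and concave in $\lambda$. So $N$ is convex, and by Danskin's theorem $\partial N(w)$ is the set of vectors $g_\lambda$ with $\lambda$ a maximizer at $w$.

Let $\lambda$ and $\lambda'$ be maximizers at $w$ and $w'$. Adding their first order optimality conditions gives
\[
\|P(g_\lambda-g_{\lambda'})\|^2\le\beta\ip{g_\lambda-g_{\lambda'}}{w-w'}.
\]
If $w-w'$ lies in the range of $P$, it follows that $\|P(g_\lambda-g_{\lambda'})\|\le\beta\|w-w'\|$. Thus $P\partial N$ is single-valued, and it is $\beta$-Lipschitz along that range.

The last bracket in the definition of $N$ is a variance, so it is at most $\sum_j\lambda_j\|P(g_j-g_i)\|^2$ for any $i$. At $w=w_i$ the objective is therefore at most $N_i-\sum_j\lambda_j\Gamma_{ij}$, where $\Gamma_{ij}\ge0$ is the left side of \eqref{eq:slack}. The point mass at $i$ attains $N_i$. Hence every maximizer is supported on indices with $\Gamma_{ij}=0$, and these have $g_j=g_i$. So $\partial N(w_i)=\{g_i\}$.\qed

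\end{document}
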